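\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of the Log-Barrier Error Bounds\\ for Markov Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discounted Markov decision problem (MDP) can be written as a linear program (LP), and a log barrier turns this LP into a smooth minimization problem. Using LP duality, Lee, Yang and Park bounded the error and the Bellman residual of the minimizer, above and below, by multiples of the barrier parameter. We give a proof of a few lines that uses no duality. The derivative of the objective vanishes along the constant vector and along the error vector, and these two scalar equations, together with the Bellman equation, yield all four bounds. The theorem exists in two versions. The original one, for Q-functions, is false for general stochastic MDPs, and its authors have replaced it by a version for value functions. We prove the corrected version in full. We also prove the original version for every MDP on which it holds for all barrier parameters, and we characterize these MDPs.
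\end{abstract}

\section{Introduction}

The optimal value of a Markov decision problem (MDP) has two classical descriptions: it is the fixed point of the Bellman operator, and it is the solution of a linear program (LP) \citep{manne,puterman}. To make the second description accessible to gradient methods, \citet{lyp} replace the constraints of the LP by a log barrier with parameter $\eta>0$. Their main result, Theorem~1, states that the error and the Bellman residual of the resulting minimizer are both of exact order $\eta$.

That theorem, which concerns an LP in the Q-function, cannot be proved in the generality in which it was first stated. The LP interchanges a maximum and an expectation, so its solution need not be the optimal Q-function $Q^*$. All four inequalities can fail on an MDP with two states (Section~\ref{sec:examples}). The authors have since issued a correction \citep{lypc}, which states the theorem for the standard LP in the value function. We refer to these as the \emph{original} and the \emph{corrected} version.

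This paper gives one short argument for both. The original proof identifies the LP optimum by iterating the Bellman operator, derives the dual LP, computes the total mass of its feasible points, and then applies strong duality and the contraction property. We differentiate the objective in two directions and read the Bellman equation at a state where the error is smallest. The complete proof is Appendix~\ref{app:main}.

Our contributions are as follows. (1) Short proof. We prove the corrected theorem state by state, with the same constants, and with strict lower bounds whenever there are at least two constraints. (2) Scope of the original theorem. We prove it under a necessary and sufficient condition on the MDP, and we prove it for every MDP once $Q^*$ and its Bellman operator are replaced by those that the LP actually describes. (3) Policy bounds. Two more choices of direction give the performance bounds of the corrected version, one of them with a smaller constant.

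\section{Related works}

The LP approach to MDPs goes back to \citet{manne}, and \citet{defarias} developed it for function approximation. Interior-point methods for these LPs are analyzed by \citet{ye} and \citet{kaul}, whose concern is iteration complexity. The LP in the Q-function used by \citet{lyp} is the finite case of the relaxed LP of \citet{martinelli}. They showed that it computes the fixed point of a relaxed Bellman operator, that this fixed point bounds the optimal Q-function from one side, and that the two agree for deterministic systems. \citet{yang} obtain an exact LP by keeping both $Q$ and $V$ as variables.

The closest works are \citet{lyp,lypc}, and the bounds we reprove are theirs. The individual steps of our proof also have precedents. Differentiating along the error is the classical primal bound on the objective gap on a central path \citep[Section~5.3]{nesterov}; the dual derivation is in \citet[Section~11.2.2]{boyd}. Differentiating along the constant vector gives the normalization that \citet{lyp} obtain from the dual constraints, and they too take a minimum over coordinates for the lower bound. What we add is that these steps suffice. In particular, if the lower bound is proved first, it supplies the sign of the error, so no separate theory of the LP is needed. Our comparison with the corrected version rests on its main text, which describes its proofs as an analysis of the value function and the dual.

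\section{Preliminaries}

\subsection{Markov decision problem}

Let $\mathcal S$ and $\mathcal A$ be finite nonempty sets of states and actions. Let $P(s'|s,a)$ be the transition probabilities, $R(s,a)$ the expected rewards, and $\gamma\in[0,1)$ the discount factor. No ergodicity is assumed. For $V\in\mathbb R^{\mathcal S}$, put
\[
(FV)(s,a):=R(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s'),\qquad (TV)(s):=\max_a\,(FV)(s,a).
\]
We use only the following standard facts \citep[Chapter~6]{puterman}. The optimal value function $V^*$ is the unique fixed point of $T$. The value of a stationary policy $\pi$ satisfies $V^\pi(s)=\sum_a\pi(a|s)(FV^\pi)(s,a)$ and $V^\pi\le V^*$. The optimal Q-function $Q^*=FV^*$ is the unique fixed point of
\[
(T_{\rm q}Q)(s,a):=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q(s',a').
\]
Inequalities between vectors are componentwise, and $\pi^*(s)$ denotes an action maximizing $Q^*(s,\cdot)$.

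\subsection{LP formulations of MDP}\label{sec:lp}

Fix a strictly positive probability distribution $\rho$ on $\mathcal S$. The standard LP is
\begin{equation}\label{eq:lpv}
\min_V\ \sum_s\rho(s)V(s)\quad\text{subject to}\quad g_V(s,a):=V(s)-(FV)(s,a)\ge0\quad\text{for all }(s,a).
\end{equation}
We call $g_V$ the slack of $V$. It is affine in $V$:
\[
g_{V+H}=g_V+LH,\qquad (LH)(s,a):=H(s)-\gamma\sum_{s'}P(s'|s,a)H(s').
\]
The Bellman equation says that $g_{V^*}\ge0$ and $g_{V^*}(s,\pi^*(s))=0$. Hence, for any $V$ and $E:=V-V^*$,
\begin{equation}\label{eq:bellman}
(LE)(s,a)\le g_V(s,a),\qquad\text{with equality for }a=\pi^*(s).
\end{equation}

The original version instead takes $\rho$ on $\mathcal S\times\mathcal A$ and minimizes $\sum_{s,a}\rho(s,a)Q(s,a)$ subject to
\begin{equation}\label{eq:lpq}
Q(s,a)-R(s,a)-\gamma\sum_{s'}P(s'|s,a)Q(s',a')\ge0\quad\text{for all }(s,a,a').
\end{equation}
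This is exactly \eqref{eq:lpv} for another MDP, which we call the \emph{delayed MDP}. Its states are the pairs $(s,a)$ and its actions are the $a'\in\mathcal A$. Action $a'$ at $(s,a)$ earns $R(s,a)$ and leads to $(s',a')$ with probability $P(s'|s,a)$. Its Bellman operator is the relaxed operator of \citet{martinelli},
\[
(\widehat TQ)(s,a):=R(s,a)+\gamma\max_{a'}\sum_{s'}P(s'|s,a)Q(s',a'),
\]
and we write $\widehat Q$ for its fixed point. Here the next action is chosen before the next state is seen. Thus \eqref{eq:lpq} means $\widehat TQ\le Q$, whereas the original proof uses the stronger inequality $T_{\rm q}Q\le Q$.

\section{Log-barrier function approach}

Given $\eta>0$ and weights $w(s,a)>0$, the barrier objective of \eqref{eq:lpv} is
\[
f_\eta(V):=\sum_s\rho(s)V(s)-\eta\sum_{s,a}w(s,a)\ln g_V(s,a),\qquad V\in\mathcal D:=\{V:g_V>0\}.
\]
It is convex, and $\mathcal D$ is open. For any of the LPs in this paper, $W$ denotes the sum of the weights, $w_{\min}$ the smallest weight, and $\rho_{\min}$ the smallest entry of $\rho$. The following routine lemma serves only to define the minimizer (Appendix~\ref{app:exist}).

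\begin{lemma}\label{lem:exist}
The function $f_\eta$ has a unique minimizer $\tilde V_\eta$ in $\mathcal D$.
\end{lemma}

Write $g:=g_{\tilde V_\eta}$. The derivative of $t\mapsto f_\eta(\tilde V_\eta+tH)$ vanishes at $t=0$, that is,
\begin{equation}\label{eq:foc}
\sum_s\rho(s)H(s)=\eta\sum_{s,a}w(s,a)\,\frac{(LH)(s,a)}{g(s,a)}\qquad\text{for every }H\in\mathbb R^{\mathcal S}.
\end{equation}
The choices $H\equiv1$ and $H=\tilde V_\eta-V^*$ lead to the main theorem (Appendix~\ref{app:main}).

\begin{theorem}\label{thm:main}
For every $s\in\mathcal S$,
\begin{enumerate}
\item $\eta\,w_{\min}\le\tilde V_\eta(s)-V^*(s)\le\eta W/\rho(s)$,
\item $\eta(1-\gamma)w_{\min}\le\tilde V_\eta(s)-(T\tilde V_\eta)(s)\le\eta W/\rho(s)$.
\end{enumerate}
Both lower bounds are strict if $|\mathcal S||\mathcal A|\ge2$.
\end{theorem}

Taking the maximum over $s$ gives Theorem~1 of \citet{lypc}, whose upper bounds are $\eta W/\rho_{\min}$.

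We next turn to the original version. Let $\tilde Q_\eta$ minimize the barrier objective of \eqref{eq:lpq}, with weights $w(s,a,a')>0$. Theorem~1 of \citet{lyp} asserts that
\begin{align}
\eta\,w_{\min}&<\|\tilde Q_\eta-Q^*\|_\infty\le\eta W/\rho_{\min},\tag{I}\label{eq:I}\\
\eta(1-\gamma)w_{\min}&<\|\tilde Q_\eta-T_{\rm q}\tilde Q_\eta\|_\infty\le(1+\gamma)\eta W/\rho_{\min}.\tag{II}\label{eq:II}
\end{align}
The next result follows by applying Theorem~\ref{thm:main} to the delayed MDP (Appendix~\ref{app:q}). It excludes the MDP with one state and one action, for which the strict inequalities are equalities.

\begin{theorem}\label{thm:q}
Suppose that $|\mathcal S||\mathcal A|\ge2$.
\begin{enumerate}
\item For every MDP, \eqref{eq:I} and \eqref{eq:II} hold with $\widehat Q$ and $\widehat T$ in place of $Q^*$ and $T_{\rm q}$.
\item The following are equivalent:
\begin{enumerate}
\item \eqref{eq:I} and \eqref{eq:II} hold as written for every $\eta>0$;
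\item $\widehat Q=Q^*$;
\item either $\gamma=0$, or for each $(s,a)$ there is one action that is optimal at all states $s'$ with $P(s'|s,a)>0$.
\end{enumerate}
\item In \eqref{eq:lpq}, replace the index $a'$ by a map $\sigma:\mathcal S\to\mathcal A$ and $Q(s',a')$ by $Q(s',\sigma(s'))$. For the barrier minimizer of this LP, with any weights $w(s,a,\sigma)>0$, \eqref{eq:I} and \eqref{eq:II} hold as written for every MDP.
\end{enumerate}
In each case the factor $1+\gamma$ in \eqref{eq:II} can be dropped.
\end{theorem}

Every deterministic MDP satisfies condition (c). The third statement repairs the theorem without leaving Q-functions, but at the price of exponentially many constraints.

Finally, consider the greedy policy and the dual policy of \citet{lypc},
\[
\tilde\beta_\eta(s)\in\argmax_a\,(F\tilde V_\eta)(s,a),\qquad
\tilde\pi_\eta(a|s):=\frac{w(s,a)/g(s,a)}{\sum_bw(s,b)/g(s,b)}.
\]
Put $J^\pi:=\sum_s\rho(s)V^\pi(s)$, $J^*:=\sum_s\rho(s)V^*(s)$, and $\kappa:=\max_s\sum_aw(s,a)/\rho(s)$. The performance of both policies can be read from \eqref{eq:foc} as well (Appendix~\ref{app:policy}).

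\begin{theorem}\label{thm:policy}
The two policies satisfy
\begin{enumerate}
\item $J^*-\eta W\le J^{\tilde\pi_\eta}\le J^*$,
\item $J^*-\eta\kappa/(1-\gamma)\le J^{\tilde\beta_\eta}\le J^*$,
\item $-\eta\kappa/(1-\gamma)\le J^{\tilde\beta_\eta}-J^{\tilde\pi_\eta}\le\eta W$.
\end{enumerate}
\end{theorem}

Theorem~2 of \citet{lypc} is this statement with $W/\rho_{\min}$ in place of $\kappa$, and $\kappa\le W/\rho_{\min}$. If $\rho$ is the state marginal of $w$, as in their sampled loss, then $\kappa=1$ while $W/\rho_{\min}\ge|\mathcal S|$.

\section{Policy evaluation}

Evaluating a fixed policy $\pi$ requires no further argument. Consider the MDP with states $(s,a)$, a single action, rewards $R(s,a)$, and transition probabilities $P(s'|s,a)\pi(a'|s')$. Its Bellman operator is the evaluation operator $T^\pi$, whose fixed point is $Q^\pi$. Its LP \eqref{eq:lpv} is the evaluation LP of \citet{lyp}. Writing $\tilde Q^\pi_\eta$ for the barrier minimizer, Theorem~\ref{thm:main} reads as follows.

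\begin{corollary}
For every $(s,a)$,
\begin{gather*}
\eta\,w_{\min}\le(\tilde Q^\pi_\eta-Q^\pi)(s,a)\le\eta W/\rho(s,a),\\
\eta(1-\gamma)w_{\min}\le(\tilde Q^\pi_\eta-T^\pi\tilde Q^\pi_\eta)(s,a)\le\eta W/\rho(s,a).
\end{gather*}
The lower bounds are strict if $|\mathcal S||\mathcal A|\ge2$.
\end{corollary}

\section{Examples}\label{sec:examples}

The examples show that the restrictions above are necessary. Since $f_\eta$ is convex, any point of $\mathcal D$ satisfying \eqref{eq:foc} is its minimizer.

\paragraph{One state and one action}
Here \eqref{eq:foc} gives $g=\eta(1-\gamma)w$, and \eqref{eq:bellman} gives $\tilde V_\eta-V^*=\eta w$. Both lower bounds of Theorem~\ref{thm:main} are attained, as is the first upper bound.

\paragraph{Failure of the original error bounds}
Let $\mathcal S=\mathcal A=\{1,2\}$, $P\equiv\frac12$, $\gamma=\frac12$, $\rho\equiv\frac14$ and $w\equiv1$. Let $R(s,a)$ be $1$ if $s=a$ and $0$ otherwise. For a constant $c$ we have $T_{\rm q}(R+c)=R+\frac{1+c}2$, so $Q^*=R+1$.

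At $Q=R+\frac12+8\eta$, all eight slacks in \eqref{eq:lpq} equal $4\eta$. In the delayed MDP,
\[
\sum_{s,a,a'}(LH)(s,a,a')=2\sum_{s,a}H(s,a)-\sum_{s',a'}H(s',a')=\sum_{s,a}H(s,a).
\]
Thus \eqref{eq:foc} holds, this $Q$ is $\tilde Q_\eta$, and
\[
\|\tilde Q_\eta-Q^*\|_\infty=\bigl|8\eta-\tfrac12\bigr|,\qquad
\|\tilde Q_\eta-T_{\rm q}\tilde Q_\eta\|_\infty=\bigl|4\eta-\tfrac14\bigr|.
\]
Both upper bounds in \eqref{eq:I} and \eqref{eq:II} fail for small $\eta$, and both lower bounds fail at $\eta=\frac1{16}$.

\paragraph{Failure of the original dual-policy bound}
Theorem~2 of \citet{lyp} asserts the first statement of Theorem~\ref{thm:policy} for the policy that gives action $a$ a probability proportional to $\sum_{a'}w(s,a,a')/g(s,a,a')$, where $g$ is the slack of $\tilde Q_\eta$. Take one state, two actions with rewards $1$ and $0$, $\gamma=0$, $\rho\equiv\frac12$ and $w\equiv1$. Then $\tilde Q_\eta=R+4\eta$ and all slacks are equal. The policy is therefore uniform and loses $\frac12$ for every $\eta$, although $\eta W=4\eta$. This is why Theorem~\ref{thm:policy} is stated for the corrected formulation.

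\section{Conclusion}

The log-barrier error bounds follow from the Bellman equation and the vanishing of two directional derivatives. One argument covers the value LP, the Q-function LP and policy evaluation, because each is the standard LP of some MDP. This viewpoint also determines when the Q-function LP approximates $Q^*$. All results concern the exact tabular minimizer; sampled and neural versions of the objective are not addressed.

\appendix

\section{Appendix: proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $E:=\tilde V_\eta-V^*$, and note that $\tilde V_\eta(s)-(T\tilde V_\eta)(s)=\min_ag(s,a)$.

\emph{Lower bounds.} With $H\equiv1$, equation \eqref{eq:foc} reads $1=\sum_{s,a}\eta(1-\gamma)w(s,a)/g(s,a)$. The terms are positive, so each is at most $1$, and less than $1$ if there are two or more. Hence $g\ge\eta(1-\gamma)w_{\min}$, which is the lower bound on the residual. At a state $s_0$ minimizing $E$, \eqref{eq:bellman} gives
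\[
\eta(1-\gamma)w_{\min}\le g(s_0,\pi^*(s_0))=(LE)(s_0,\pi^*(s_0))\le(1-\gamma)E(s_0).
\]
Thus $E\ge\eta\,w_{\min}>0$. Both bounds are strict when $|\mathcal S||\mathcal A|\ge2$.

\emph{Upper bounds.} With $H=E$, every ratio in \eqref{eq:foc} is at most $1$ by \eqref{eq:bellman}, so $\sum_s\rho(s)E(s)\le\eta W$. Since $E>0$, for every $s$,
\[
\min_ag(s,a)\le g(s,\pi^*(s))=(LE)(s,\pi^*(s))\le E(s)\le\eta W/\rho(s).\qedhere
\]
\end{proof}

\section{Appendix: proof of Lemma~\ref{lem:exist}}\label{app:exist}

\begin{proof}
The set $\mathcal D$ contains $V^*+1$. Let $V\in\mathcal D$ and $E:=V-V^*$. At a state $s_0$ minimizing $E$, \eqref{eq:bellman} gives $0<g_V(s_0,\pi^*(s_0))\le(1-\gamma)E(s_0)$, so $E>0$. With $C:=\max_{s,a}g_{V^*}(s,a)$, it follows that $g_V\le C+\|E\|_\infty$ and
\[
f_\eta(V)\ge\sum_s\rho(s)V^*(s)+\rho_{\min}\|E\|_\infty-\eta W\ln(C+\|E\|_\infty).
\]
The sublevel sets of $f_\eta$ are therefore bounded. On a bounded set the slacks are bounded above, so $f_\eta\to\infty$ when any slack tends to $0$. Hence the sublevel sets are compact, and a minimizer exists.

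Two minimizers have the same slacks, because otherwise strict convexity of $-\ln$ would make their midpoint better. Their difference $H$ then satisfies $LH=0$. This gives $\|H\|_\infty\le\gamma\|H\|_\infty$, so $H=0$.
\end{proof}

\section{Appendix: proof of Theorem~\ref{thm:q}}\label{app:q}

\begin{proof}[Proof of the first statement]
This is Theorem~\ref{thm:main} for the delayed MDP of Section~\ref{sec:lp}, which has $|\mathcal S||\mathcal A|^2\ge2$ constraints.
\end{proof}

\begin{proof}[Proof of the second statement]
Assume (b). Then \eqref{eq:I} is the first statement, and $E:=\tilde Q_\eta-Q^*>0$ by Theorem~\ref{thm:main}. We have
\[
\tilde Q_\eta-T_{\rm q}\tilde Q_\eta=E-(T_{\rm q}\tilde Q_\eta-T_{\rm q}Q^*),\qquad
0\le T_{\rm q}\tilde Q_\eta-T_{\rm q}Q^*\le\gamma\|E\|_\infty.
\]
Every entry of the residual thus lies in $[-\gamma\|E\|_\infty,\|E\|_\infty]$. At a pair maximizing $E$, the residual is at least $(1-\gamma)\|E\|_\infty$. So \eqref{eq:I} implies \eqref{eq:II}, without the factor $1+\gamma$, and (a) holds.

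Assume (a). Together with the first statement, it gives $\|\widehat Q-Q^*\|_\infty\le2\eta W/\rho_{\min}$ for all $\eta>0$. This is (b).

Finally, (b) is equivalent to $\widehat TQ^*=Q^*$, and
\[
(Q^*-\widehat TQ^*)(s,a)=\gamma\min_{a'}\sum_{s'}P(s'|s,a)\bigl(V^*(s')-Q^*(s',a')\bigr).
\]
Each summand is nonnegative, so the right side vanishes for all $(s,a)$ exactly when (c) holds.
\end{proof}

\begin{proof}[Proof of the third statement]
Apply Theorem~\ref{thm:main} to the MDP with states $(s,a)$ and actions $\sigma:\mathcal S\to\mathcal A$, in which $\sigma$ earns $R(s,a)$ and leads to $(s',\sigma(s'))$ with probability $P(s'|s,a)$. The maximum over $\sigma$ can be taken separately for each $s'$. Hence the Bellman operator of this MDP is $T_{\rm q}$, and its optimal value function is $Q^*$.
\end{proof}

\section{Appendix: proof of Theorem~\ref{thm:policy}}\label{app:policy}

The inequalities $J^\pi\le J^*$ follow from $V^\pi\le V^*$, and the third statement follows from the first two.

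\begin{proof}[Proof of the first statement]
Put $U:=V^{\tilde\pi_\eta}$. By the definition of $\tilde\pi_\eta$, the evaluation equation for $U$ is
\[
\sum_a\frac{w(s,a)}{g(s,a)}\,g_U(s,a)=0\qquad\text{for every }s.
\]
Take $H=\tilde V_\eta-U$ in \eqref{eq:foc}. Since $LH=g-g_U$, we get $\sum_s\rho(s)\tilde V_\eta(s)-J^{\tilde\pi_\eta}=\eta W$. The claim follows because $\tilde V_\eta\ge V^*$.
\end{proof}

\begin{proof}[Proof of the second statement]
Let $H$ be the indicator of a state $s$. Then $LH\le1$ at $s$ and $LH\le0$ at all other states, so \eqref{eq:foc} gives $\rho(s)\le\eta\sum_aw(s,a)/g(s,a)$. Since $\tilde\beta_\eta(s)$ minimizes $g(s,\cdot)$, we obtain $g(s,\tilde\beta_\eta(s))\le\eta\kappa$.

Now put $G:=\tilde V_\eta-V^{\tilde\beta_\eta}$. The evaluation equation for $\tilde\beta_\eta$ gives $(LG)(s,\tilde\beta_\eta(s))=g(s,\tilde\beta_\eta(s))$ for all $s$. At a state $s_1$ maximizing $G$,
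\[
(1-\gamma)G(s_1)\le(LG)(s_1,\tilde\beta_\eta(s_1))\le\eta\kappa.
\]
Therefore $V^*-V^{\tilde\beta_\eta}\le G\le\eta\kappa/(1-\gamma)$, and averaging with respect to $\rho$ finishes the proof.
\end{proof}

\end{document}
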